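\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{teo}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\adj}{adj}
\DeclareMathOperator{\erf}{erf}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}
\begin{document}

\begin{center}
{\bf \Large Can the other stocks help to identify an edge of the market graph? Optimal sign procedures and algebraic independence of orthant probabilities}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\noindent
{\bf Abstract:}
The sign procedure for market graph identification is known to be optimal among unbiased procedures that decide on each edge from the signs of its two stocks only. We ask what happens when every decision may use the signs of all $N$ stocks. For Gaussian and elliptical markets we prove that the sign procedure remains optimal among unbiased procedures, for every $N$ and every sample size. This is true even if the market is known to follow a one-factor model, for every threshold except $1/2$, where it fails. The reason is that the orthant probabilities of a centered Gaussian vector satisfy no polynomial relation beyond symmetry and total mass one, already in the $N$-parameter one-factor model. In contrast, if unbiasedness is required only asymptotically, the other stocks can help greatly. The infimum over markets of the asymptotic variance attainable from signs equals the variance of the Pearson correlation computed from Gaussian returns.

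\section{Introduction}

The market graph joins two stocks when their similarity exceeds a threshold \cite{BBP}. In the sign similarity network, similarity is the probability that two centered returns have the same sign. Kalyagin, Koldanov and Pardalos \cite{KKP} treated the recovery of this graph from data as a multiple decision problem in the sense of Lehmann \cite{Leh}. Their procedure $\delta^{Sg}$ applies a binomial test to every pair of stocks. Its robustness in elliptical models is studied in \cite{KKK}, and the subject is surveyed in \cite{book}.

The optimality theorem of \cite{KKP} compares $\delta^{Sg}$ with unbiased procedures whose test for the edge $(i,j)$ depends only on the signs of stocks $i$ and $j$. This is a substantial restriction, because in the models used in practice the other stocks carry information on the edge. A symmetric law of $N$ signs has $2^{N-1}-1$ free parameters, a Gaussian or elliptical market has $N(N-1)/2$, and a one-factor market has $N$. These models are curved exponential families, to which the standard theory of optimal unbiased tests \cite[Ch.~4]{LR} does not apply. As far as we know, it has not been asked whether the restriction can be removed in them.

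Polynomial relations among the parameters of an exponential family are a classical source of incompleteness and of additional similar tests \cite{Wij,Lin}. Messig and Strawderman \cite{MS} found curved dose-response models that are nevertheless complete. Mattner \cite{Mat} proved that completeness of the order statistic is generic among smooth parametric models, and pointed out that optimal unbiased estimators can then be asymptotically inefficient. These results do not decide the case of Gaussian signs. For one-factor markets one might even expect incompleteness, since their correlations satisfy many polynomial relations \cite{DSS}.

Probabilities of Gaussian sign patterns are volumes of spherical simplices. Aomoto \cite{Ao} showed that these volumes continue analytically and branch along the zeros of principal minors, and Gaifullin \cite{Gai} used the branching to study flexible polyhedra. The one-factor case corresponds to the orthocentric cones of Kabluchko and Schange \cite{KS}. We borrow the idea of examining the branching, but prove what we need directly. Likelihood methods based on whole sign patterns are standard in item factor analysis \cite{BL}, and lower bounds for the Fisher information in Gaussian signs are given in \cite{St}.

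The present paper has three results. Theorem \ref{indep} says that the even moments of Gaussian signs are algebraically independent, even in the one-factor model. Theorem \ref{opt} uses this to remove the restriction to pairs, and finds the one exceptional threshold for one-factor markets. Theorem \ref{asym} determines how much efficiency can be lost by insisting on exact unbiasedness. The worst-case factor is at least $\pi^2/4$ at every threshold, and it is unbounded as the threshold approaches $0$ or $1$.

Section \ref{problem} introduces the models, and Section \ref{frame} the procedures and their risk. Algebraic independence is proved in Section \ref{alg} and optimality in Section \ref{optimality}. Section \ref{comparison} contains the comparison with the Pearson correlation network, and Section \ref{concl} concludes.

\section{Market graph identification problem}\label{problem}

Let $X=(X_1,\ldots,X_N)$ be the vector of returns, centered at known expectations, with $P(X_i=0)=0$. Put $s_i=\sgn X_i$. The law $q$ of $s=(s_1,\ldots,s_N)$ will be called the {\it sign law}. For a threshold $p_0\in(0,1)$, the true market graph $G(q)$ has the edge $(i,j)$ when
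$$p^{i,j}=P(s_i=s_j)>p_0 .$$

Let $\mathcal S$ be the set of all laws on $\{-1,1\}^N$ with $q(\epsilon)=q(-\epsilon)$. This is the joint version of the pairwise symmetry assumed in \cite{KKP}. For $A\subseteq[N]=\{1,\ldots,N\}$ write $\epsilon^A=\prod_{i\in A}\epsilon_i$, and define the {\it sign moment} $m_A=E s^A$. We call $A$ even or odd according to its size. For $q\in\mathcal S$ the odd moments vanish, and
\begin{equation}\label{fourier}
q(\epsilon)=2^{-N}\sum_{A\ \mathrm{even}}\epsilon^A m_A,\qquad p^{i,j}=\frac{1+m_{\{i,j\}}}{2}.
\end{equation}

We consider two models $\mathcal F\subseteq\mathcal N\subseteq\mathcal S$.
\begin{itemize}
\item The {\it Gaussian model} $\mathcal N$ consists of the sign laws $q_R$ of $N(0,R)$, where $R=(\rho_{ij})$ is a positive definite correlation matrix.
\item The {\it one-factor model} $\mathcal F$ consists of the $q_R$ with $\rho_{ij}=\lambda_i\lambda_j$ for $i\ne j$, where $|\lambda_i|<1$. Up to scale this means
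\begin{equation}\label{factor}
X_i=c_iF+W_i,\qquad c_i=\lambda_i/\sqrt{1-\lambda_i^2},
\end{equation}
with independent standard normal $F,W_1,\ldots,W_N$.
\end{itemize}
Signs do not depend on the length of $X$. Hence every centered elliptical distribution with a density, such as the Student distribution, has its sign law in $\mathcal N$. In $\mathcal N$ one has Sheppard's formula $m_{\{i,j\}}=\frac2\pi\arcsin\rho_{ij}$. So $p^{i,j}>p_0$ is equivalent to $\rho_{ij}>\rho_0$, where $\rho_0=-\cos\pi p_0$.

\section{Multiple decision framework and concept of optimality}\label{frame}

We observe independent copies $s(1),\ldots,s(n)$ of $s$. A {\it procedure} $\delta$ is any rule, possibly randomized, that assigns a graph on $[N]$ to this array. Let $\varphi_{ij}$ be the conditional probability, given the data, that $\delta$ includes the edge $(i,j)$. It may depend on all $Nn$ signs.

As in \cite{KKP}, the loss $w(G,G')$ for choosing $G'$ when $G$ is true is additive over the pairs $i<j$. A false edge costs $a_{ij}>0$ and a missed edge costs $b_{ij}>0$. Thus
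\begin{equation}\label{risk}
Risk(q,\delta)=\sum_{i<j:\ p^{i,j}\le p_0}a_{ij}E_q\varphi_{ij}+\sum_{i<j:\ p^{i,j}>p_0}b_{ij}(1-E_q\varphi_{ij}).
\end{equation}
A procedure is {\it $w$-unbiased on a model} if $E_qw(G(q),\delta)\le E_qw(G,\delta)$ for every graph $G$ and every $q$ in the model. The pair $(i,j)$ contributes $b_{ij}(1-E_q\varphi_{ij})$ to the right side if it is an edge of $G$, and $a_{ij}E_q\varphi_{ij}$ otherwise. Therefore, with $\alpha_{ij}=b_{ij}/(a_{ij}+b_{ij})$, unbiasedness is equivalent to
\begin{equation}\label{unb}
E_q\varphi_{ij}\le\alpha_{ij}\ \mbox{ if }p^{i,j}\le p_0,\qquad E_q\varphi_{ij}\ge\alpha_{ij}\ \mbox{ if }p^{i,j}>p_0,
\end{equation}
for all pairs and all $q$ in the model. A smaller model imposes fewer conditions on the competitors of $\delta^{Sg}$.

Let $V_{ij}$ be the number of $t$ with $s_i(t)=s_j(t)$. The procedure $\delta^{Sg}$ has the edge tests
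$$
\varphi^{Sg}_{ij}={\bf 1}\{V_{ij}>\nu_{ij}\}+\gamma_{ij}{\bf 1}\{V_{ij}=\nu_{ij}\},
$$
where the integer $\nu_{ij}$ and $\gamma_{ij}\in[0,1)$ make the expectation equal to $\alpha_{ij}$ when $V_{ij}$ is binomial $B(n,p_0)$. The randomization is absent in \cite{KKP}. It is needed for exact unbiasedness unless $\alpha_{ij}$ is a binomial tail probability. Since $E_q\varphi^{Sg}_{ij}$ increases with $p^{i,j}$, the procedure $\delta^{Sg}$ is $w$-unbiased on $\mathcal S$.

\section{Algebraic independence of sign moments}\label{alg}

The argument imitates a proof that $y=\arcsin\rho$ is not an algebraic function. Its two branch points give two different reflections, $y\mapsto\pi-y$ and $y\mapsto-\pi-y$, and no finite set of roots is invariant under both. We shall find two such reflections of $m_A$ that fix all $m_B$ with $B\not\supseteq A$.

Let $X$ be a nondegenerate centered Gaussian vector, let $A$ have even size $k\ge2$, and let $\epsilon\in\{-1,1\}^A$. By (\ref{fourier}), applied to the coordinates in $A$,
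\begin{equation}\label{h}
h_\epsilon:=2^k\epsilon^AP(s_i=\epsilon_i,\ i\in A)=m_A+\sum_{B\subsetneq A,\ B\ \mathrm{even}}\epsilon^{A\setminus B}m_B .
\end{equation}
Let $\Sigma$ be the covariance matrix of $(\epsilon_iX_i)_{i\in A}$. Put $\Delta=\det\Sigma$ and $Q(x)=x^\top\adj(\Sigma)x$, where $\adj(\Sigma)=\Delta\Sigma^{-1}$ is the adjugate matrix. Let $\mathcal T=\{x\ge0:\sum x_i=1\}$. Integration of the Gaussian density along rays gives
$$
P(s_i=\epsilon_i,\ i\in A)=\frac{\Gamma(k/2)}{2\pi^{k/2}}\,\Delta^{(k-1)/2}\int_{\mathcal T}Q(x)^{-k/2}\,dx_1\cdots dx_{k-1}.
$$
In particular, $m_A$ is a real analytic function of the covariance matrix of $(X_i)_{i\in A}$ wherever this matrix is positive definite. Also, for a constant $\kappa_k>0$,
\begin{equation}\label{square}
h_\epsilon^2=\Delta g^2,\qquad g=\kappa_k\,\Delta^{k/2-1}\int_{\mathcal T}Q(x)^{-k/2}\,dx .
\end{equation}
The exponents in $g$ are integers. So $g$ is analytic at every real or complex $\Sigma$ for which $Q$ has no zero on $\mathcal T$, even if $\Delta=0$.

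Let $\Omega\subseteq\mathbb R^d$ be open and connected, and let $\mathcal K$ be a ring of real analytic functions on $\Omega$ that contains the constants. We say that an analytic function $h$ on $\Omega$ {\it reflects over $\mathcal K$} if $\Pi(h)\equiv0$ implies $\Pi(-h)\equiv0$ for every polynomial $\Pi\in\mathcal K[T]$.

\begin{lem}\label{reflect}
{\rm (i)} Let $\Omega_0\subseteq\Omega$ be open and nonempty, and let $D\supseteq\Omega_0$ be a connected open subset of $\mathbb R^d$ or $\mathbb C^d$. Suppose that every member of $\mathcal K$ extends analytically from $\Omega_0$ to $D$. Suppose also that $h^2=\Delta g^2$ on $\Omega_0$, where $\Delta$ and $g$ are analytic on $D$, and $\Delta$ has a zero in $D$ with nonzero gradient. Then $h$ reflects over $\mathcal K$.

{\rm (ii)} If $h$ and $\tilde h$ reflect over $\mathcal K$, and $h-\tilde h$ is a nonzero member of $\mathcal K$, then $h$ is transcendental over $\mathcal K$.
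\end{lem}

\noindent{\bf Proof.}
(i) Let $\Pi(h)\equiv0$, and write $\Pi(T)=\Pi_0(T^2)+T\,\Pi_1(T^2)$. The functions $f_0=\Pi_0(\Delta g^2)$ and $f_1=g\,\Pi_1(\Delta g^2)$ are analytic on $D$. They satisfy $f_0^2=\Delta f_1^2$ on $\Omega_0$, and hence on $D$. If $f_0\not\equiv0$, then at the given zero of $\Delta$ the left side vanishes to even order and the right side to odd order, which is impossible. So $\Pi_0(h^2)$ vanishes on $\Omega_0$, and hence on $\Omega$. It follows that $\Pi(-h)=2\Pi_0(h^2)-\Pi(h)\equiv0$.

(ii) Suppose that $\Pi=f_lT^l+f_{l-1}T^{l-1}+\cdots$ is a nonzero polynomial of least degree $l\ge1$ with $\Pi(h)\equiv0$. The polynomial $\Pi(T)-(-1)^l\Pi(-T)$ also vanishes at $h$ and has smaller degree. So it is zero, and $f_{l-1}=0$. Put $u=h-\tilde h$. Then $\Pi(T+u)$ is a polynomial of least degree for $\tilde h$, and the same argument gives $f_{l-1}+luf_l=0$. Thus $uf_l=0$, which is impossible for two nonzero analytic functions on a connected set. \qed

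\medskip
Let $\mathcal E$ be the family of nonempty even subsets of $[N]$ other than $\{1,2\}$.

\begin{teo}\label{indep}
Let $N\ge3$. No nonzero polynomial in the $2^{N-1}-2$ moments $m_A$, $A\in\mathcal E$, vanishes on either of the following sets:
\begin{enumerate}
\item[\rm(a)] the laws in $\mathcal N$ with a given value $\rho_{12}=\rho_0\in(-1,1)$;
\item[\rm(b)] the laws in $\mathcal F$ with given $\lambda_1,\lambda_2$, where $\lambda_1\lambda_2\ne0$ and $|\lambda_1|\ne|\lambda_2|$.
\end{enumerate}
Consequently, all $2^{N-1}-1$ nonconstant even sign moments are algebraically independent on $\mathcal F$, and hence on $\mathcal N$.
\end{teo}

\noindent{\bf Proof.}
The proof has three steps.

{\it First we prove (a).} Let $\Omega$ be the set of positive definite correlation matrices with $\rho_{12}=\rho_0$. It is convex and open in the space of the remaining entries. Fix $A\in\mathcal E$, and let $\mathcal K$ be generated by the constants and the even moments $m_B$ with $B\not\supseteq A$. We claim that every $h_\epsilon$ in (\ref{h}) reflects over $\mathcal K$.

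Choose $r\in A\setminus\{1,2\}$. Take a nondegenerate standardized Gaussian vector $(X_i)_{i\ne r}$ with $\rho_{12}=\rho_0$. Let $X_r$ be the positive multiple of $-\epsilon_r\sum_{i\in A\setminus\{r\}}\epsilon_iX_i$ that has variance one. The resulting correlation matrix $R^*$ lies in the closure of $\Omega$. Its kernel is spanned by a vector with support $A$ and signs $\epsilon$.

For $B\not\supseteq A$, the submatrix of $R^*$ indexed by $B$ is therefore positive definite, and $m_B$ is analytic near $R^*$. At $R^*$ the matrix $\Sigma$ is positive semidefinite, and its kernel is spanned by a positive vector. So all entries of $\adj(\Sigma)$ are positive. This gives $Q>0$ on $\mathcal T$, and
$$\partial\Delta/\partial\rho_{rj}=\pm2\adj(\Sigma)_{rj}\ne0,\qquad j\in A\setminus\{r\}.$$
The claim follows from (\ref{square}) and Lemma \ref{reflect}(i), with $D$ a small ball around $R^*$ and $\Omega_0=D\cap\Omega$.

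Now choose $\epsilon,\tilde\epsilon$ with $\epsilon^A=1$ and $\tilde\epsilon^A=-1$. Then $h_\epsilon>0>h_{\tilde\epsilon}$, and both functions differ from $m_A$ by members of $\mathcal K$. By Lemma \ref{reflect}(ii), $m_A$ is transcendental over $\mathcal K$. List $\mathcal E$ in order of nondecreasing size. No set is contained in an earlier one, so each moment is transcendental over the ring generated by the earlier moments. This proves (a).

\medskip
{\it Second, we vary a single loading in (\ref{factor}).} Let $r\ge3$. Fix $c_1,\ldots,c_{r-1}>0$ such that the sums $\sigma_C=\sum_{i\in C}c_i^2$, $C\subseteq[r-1]$, are all distinct. Put $z=c_r\in\Omega=\mathbb R$. We prove that the functions
$$f_B(z)=m_{B\cup\{r\}},\qquad B\subseteq[r-1]\ \mbox{odd},$$
are algebraically independent.

Fix $B$, put $A=B\cup\{r\}$, and let $\mathcal K$ be generated by the constants and the $f_{B'}$ with $B'\not\supseteq B$. Consider the two patterns with $\epsilon_i=1$ for $i\in B$ and $\epsilon_r=\pm1$. By (\ref{h}), the two functions $h_\epsilon$ have opposite signs and differ from $f_B$ by members of $\mathcal K$. As in the first step, it suffices to show that both reflect over $\mathcal K$.

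Here $\Delta=1+\sigma_B+z^2$ has no real zero. We use its simple zero $z_*=\mathrm i\sqrt{1+\sigma_B}$, and approach it from opposite sides for the two patterns. Put
$$\mathbb H=\{z\in\mathbb C:\ \epsilon_r\re z<0\},\qquad D=\mathbb H\cup U,\qquad\Omega_0=\mathbb H\cap\mathbb R,$$
where $U$ is a small disc centered at $z_*$. To apply Lemma \ref{reflect}(i), we must continue $g$ and the generators of $\mathcal K$ to $D$.

\smallskip
{\it Continuation of $g$.} Write $\zeta=\epsilon_rz$, $c=(c_i)_{i\in B}$ and $v=(c,\zeta)$. Then $\Sigma=I+vv^\top$ and $\adj(\Sigma)=\Delta I-vv^\top$. For $x=(y,t)\in\mathcal T$ we get
$$
Q=(1+\sigma_B+\zeta^2)(|y|^2+t^2)-(c\cdot y+\zeta t)^2,
$$
$$
\im Q=2\im\zeta\,\bigl(|y|^2\re\zeta-t\,c\cdot y\bigr).
$$
Let $z\in\mathbb H$, so that $\re\zeta<0$. If $\zeta$ is real, then $Q>0$. If $y=0$, then $Q=1+\sigma_B$. In all other cases $\im Q\ne0$. At $z=z_*$ we have $Q=-(c\cdot y+\zeta t)^2$, which is nonzero because $\zeta$ is purely imaginary and $c$ is positive. Since $\mathcal T$ is compact, $Q$ has no zero on $\mathcal T$ for any $z\in D$ if $U$ is small. So $g$ is holomorphic on $D$.

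\smallskip
{\it Continuation of $f_{B'}$.} Conditioning on $F$ gives, for real $z$,
$$f_{B'}(z)=\frac2{\sqrt\pi}\int_0^\infty e^{-x^2}\erf(zx)\prod_{i\in B'}\erf(c_ix)\,dx .$$
Write $\erf y=1-e^{-y^2}\psi(y)$, where $\psi(y)=\frac2{\sqrt\pi}\int_0^\infty e^{-t^2-2yt}dt$. The function $\psi$ is entire, and $|\psi(y)|\le1$ for $\re y\ge0$. Differentiating in $z$ and substituting $u=x^2$, we obtain
\begin{equation}\label{deriv}
\frac{d f_{B'}}{dz}=\frac2\pi\sum_{C\subseteq B'}(-1)^{|C|}\Lambda_C(1+\sigma_C+z^2),
\end{equation}
where
$$\Lambda_C(\xi)=\int_0^\infty e^{-\xi u}\prod_{i\in C}\psi(c_i\sqrt u)\,du .$$
The product is holomorphic and bounded for $|\arg u|<\pi$. For $|\theta|<\pi$, integration along the ray $\arg u=-\theta$ therefore defines a holomorphic function in the sector $|\arg\xi-\theta|<\pi/2$. These functions agree on overlaps by Cauchy's theorem. So $\Lambda_C$ continues to the sector $|\arg\xi|<3\pi/2$ of the Riemann surface of the logarithm.

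For $z\in\mathbb H$, the number $\xi=1+\sigma_C+z^2$ avoids $(-\infty,0]$, and we take $|\arg\xi|<\pi$. At $z_*$ it equals $\sigma_C-\sigma_B$. This is nonzero, because $C\subseteq B'$ and $B'\not\supseteq B$ imply $C\ne B$. On $U\cap\mathbb H$ the sign of $\im\xi$ is constant. Hence, for small $U$, $\arg\xi$ extends continuously to $D$ with $|\arg\xi|<3\pi/2$. Thus the right side of (\ref{deriv}) is holomorphic on $D$. The domain $D$ is star-shaped about $z_*$, so $f_{B'}$ itself extends to $D$. This completes the second step.

\medskip
{\it Third, we prove (b).} Changing the sign of $\lambda_1$ or $\lambda_2$ only changes the signs of some moments. So we may assume that $c_1,c_2$ are positive and distinct. We show by induction on $r$ that the $m_A$ with $A\in\mathcal E$, $A\subseteq[r]$, are algebraically independent functions of $(c_3,\ldots,c_r)\in(0,\infty)^{r-2}$. For $r=2$ there is nothing to prove.

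Write a given relation as a polynomial in the moments with $r\in A$. Its coefficients are polynomials in the moments with $A\subseteq[r-1]$, and do not depend on $c_r$. The numbers $0,c_1^2,c_2^2,c_1^2+c_2^2$ are distinct. Hence all sums $\sigma_C$ are distinct for a dense set of $(c_3,\ldots,c_{r-1})$. At such a point the relation holds for all real $c_r$ by analyticity, so its coefficients vanish there by the second step. By continuity they vanish for all $(c_3,\ldots,c_{r-1})$, and by induction they are zero polynomials. This proves (b).

Finally, by (b), a polynomial in all the even moments that vanishes on $\mathcal F$ becomes the zero polynomial for infinitely many values of $m_{\{1,2\}}$. So it is zero. \qed

\begin{cor}
For every $n$, the counts of the $2^{N-1}$ pairs of patterns $\{\epsilon,-\epsilon\}$ form a complete sufficient statistic in $\mathcal F$ and in $\mathcal N$. In both models, $V_{ij}/n$ has minimal variance among all unbiased estimators of $p^{i,j}$ based on the signs.
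\end{cor}

\noindent{\bf Proof.}
Sufficiency follows from the form of the likelihood. The expectation of a function of the counts is a polynomial in the even moments. If it vanishes on $\mathcal F$, it vanishes on $\mathcal S$ by Theorem \ref{indep}. Under $\mathcal S$ the counts follow the full multinomial family, which is complete. The second assertion is now the Lehmann--Scheff\'e theorem. \qed

\section{Optimality of $\delta^{Sg}$ among all unbiased procedures}\label{optimality}

\begin{teo}\label{opt}
Let $N\ge3$ and $n\ge1$, and let $\delta$ be any procedure based on the signs of all stocks. Suppose that one of the following holds:
\begin{enumerate}
\item[\rm(a)] $\delta$ is $w$-unbiased on the Gaussian model $\mathcal N$;
\item[\rm(b)] $\delta$ is $w$-unbiased on the one-factor model $\mathcal F$, and $p_0\ne1/2$.
\end{enumerate}
Then
$$Risk(q,\delta^{Sg})\le Risk(q,\delta)\qquad\mbox{for every }q\in\mathcal S .$$
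The exception in {\rm(b)} is necessary. For $p_0=1/2$ and all large $n$, some procedure that is $w$-unbiased on $\mathcal F$ has smaller risk than $\delta^{Sg}$ at some law in $\mathcal F$.
\end{teo}

\noindent{\bf Proof.}
By (\ref{risk}) it suffices to compare the tests for one pair, say $(1,2)$. We drop the index from $\varphi$, $\varphi^{Sg}$, $V$, $\nu$ and $\alpha$.

{\it First we show that}
\begin{equation}\label{similar}
E_q\varphi=\alpha\qquad\mbox{for all }q\in\mathcal S\mbox{ with }p^{1,2}=p_0 .
\end{equation}
By (\ref{fourier}), $E_q\varphi-\alpha$ is a polynomial in the even moments. Substitute $m_{\{1,2\}}=2p_0-1$, and call the resulting polynomial $\Pi$.

In case (a), consider the set of laws in Theorem \ref{indep}(a). In case (b) we have $\rho_0\ne0$. Choose $\lambda_1,\lambda_2\in(-1,1)$ with $\lambda_1\lambda_2=\rho_0$ and $|\lambda_1|\ne|\lambda_2|$, and consider the set in Theorem \ref{indep}(b). In each case every law in the set has $p^{1,2}=p_0$, and is a limit of laws of the model with $p^{1,2}>p_0$. By (\ref{unb}) and continuity, $\Pi$ vanishes on the set. By Theorem \ref{indep}, $\Pi$ is the zero polynomial, which gives (\ref{similar}).

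\medskip
{\it Second, we apply the Neyman--Pearson argument,} as for the classical sign test \cite[Ch.~3]{LR}. Let $q\in\mathcal S$ have $p=p^{1,2}\in(0,1)$. Define
$$
q_0(\epsilon)=\begin{cases}q(\epsilon)\,p_0/p,&\epsilon_1=\epsilon_2,\\ q(\epsilon)\,(1-p_0)/(1-p),&\epsilon_1\ne\epsilon_2.\end{cases}
$$
This law lies in $\mathcal S$ and has $p^{1,2}=p_0$. So $E_{q_0}(\varphi^{Sg}-\varphi)=0$ by (\ref{similar}). The likelihood ratio of the sample under $q$ and $q_0$ is
$$\ell(V)=\Bigl(\frac p{p_0}\Bigr)^{V}\Bigl(\frac{1-p}{1-p_0}\Bigr)^{n-V}.$$
Therefore
$$E_q(\varphi^{Sg}-\varphi)=E_{q_0}\bigl[(\varphi^{Sg}-\varphi)(\ell(V)-\ell(\nu))\bigr].$$
The difference $\varphi^{Sg}-\varphi$ is nonnegative for $V>\nu$ and nonpositive for $V<\nu$. Hence the right side is nonnegative for $p>p_0$ and nonpositive for $p\le p_0$. The cases $p=0,1$ follow by continuity. So every term of (\ref{risk}) is at least as large for $\delta$ as for $\delta^{Sg}$.

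\medskip
{\it Third, we treat the exceptional threshold $p_0=1/2$.} Let $k=\lfloor n/2\rfloor$, $\kappa=\min(\alpha,1-\alpha)$ and $\sgn0=0$. In $\delta^{Sg}$ replace the test for $(1,2)$ by
$$
\varphi=\alpha+\kappa\,\sgn\Bigl(\sum_{t=1}^{k}s_1(t)s_3(t)\Bigr)\sgn\Bigl(\sum_{t=k+1}^{2k}s_2(t)s_3(t)\Bigr).
$$
The two sign factors are independent. On $\mathcal F$ their expectations have the signs of $\lambda_1\lambda_3$ and $\lambda_2\lambda_3$. So $E_q\varphi-\alpha$ has the sign of $\lambda_1\lambda_2\lambda_3^2$, and (\ref{unb}) holds on $\mathcal F$.

Take $\lambda_1=\lambda_2=n^{-1/3}$ and $\lambda_3=1/2$, so that $(1,2)$ is a true edge. Both $\sqrt n\,m_{\{1,3\}}$ and $\sqrt n\,m_{\{2,3\}}$ tend to infinity, so $E_q\varphi\to\alpha+\kappa$. On the other hand $\sqrt n\,(p^{1,2}-1/2)\to0$, so $E_q\varphi^{Sg}\to\alpha$. For large $n$ the modified procedure has smaller risk. \qed

\medskip
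Unbiasedness on a model implies unbiasedness on its submodels. Thus for $p_0\ne1/2$, the procedure $\delta^{Sg}$ is optimal in every model between $\mathcal F$ and $\mathcal S$. This includes elliptical factor models with any number of factors.

\section{Asymptotic comparison with the Pearson correlation network}\label{comparison}

We now measure the information that unbiased procedures must leave unused. We work in the model $\mathcal N$, with all correlations unknown. For a symmetric matrix $M$ with zero diagonal, let
$$I_R(M)=\sum_\epsilon\frac{(\partial_Mq_R(\epsilon))^2}{q_R(\epsilon)}$$
be the Fisher information of the signs in the direction $M$. This quadratic form is positive definite by Sheppard's formula. The information bound $v(R)$ for $\rho_{12}$ is given by
\begin{equation}\label{bound}
1/v(R)=\min\{I_R(M):\ M_{12}=1\}.
\end{equation}

Fix $N$ and $R$ with $\rho_{12}=\rho_0$, and let $n\to\infty$. The model is a smooth multinomial family. So the one-step likelihood estimator of $\rho_{12}$, started from the estimates $-\cos(\pi V_{ij}/n)$, is regular and asymptotically normal with variance $v(R)$ \cite[Ch.~5 and 8]{vdV}. Under $R+M/\sqrt n$, the corresponding Wald test includes the edge with limiting probability
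$$\Phi\bigl(\Phi^{-1}(\alpha)+M_{12}/\sqrt{v}\bigr),\qquad v=v(R),$$
where $\Phi$ is the standard normal distribution function. This test satisfies (\ref{unb}) in the limit. By the delta method, the same formula holds for $\varphi^{Sg}$, and for the Pearson test applied to Gaussian returns, with $v$ replaced respectively by
$$v^{Sg}=\pi^2p_0(1-p_0)(1-\rho_0^2),\qquad v^P=(1-\rho_0^2)^2 .$$

\begin{teo}\label{asym}
For every $\rho_0\in(-1,1)$, the infimum of $v(R)$ over all $N$ and all positive definite correlation matrices $R$ with $\rho_{12}=\rho_0$ equals $v^P$.
\end{teo}

\noindent{\bf Proof.}
The number $v^P$ is the information bound for $\rho_{12}$ when a Gaussian vector with unknown covariance matrix is observed. Taking signs cannot increase information, so $v(R)\ge v^P$. We prove the converse in three steps.

{\it First we construct the markets.} Let $K\ge2$ and $N=2K+2$. Let $F=(F_1,F_2)$ be centered Gaussian with a positive definite covariance matrix $C$, and put
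$$X_a=\beta_a^\top F+W_a,\qquad X_{a,l}=F_a+W_{a,l},\qquad a=1,2,\quad l=1,\ldots,K.$$
The errors are jointly Gaussian, standard, and independent of $F$. They are mutually independent, except that $W_1,W_2$ have correlation $\tau\in(-1,1)$. The parameter $\theta=(C,\beta_1,\beta_2,\tau)$ has dimension eight, and
\begin{equation}\label{rho}
\rho_{12}=\frac{\beta_1^\top C\beta_2+\tau}{\sqrt{(1+\beta_1^\top C\beta_1)(1+\beta_2^\top C\beta_2)}} .
\end{equation}

The correlation matrix $R(\theta)$ is invariant under permutations within each of the two groups of $K$ stocks. The form $I_R$ is convex and invariant, so averaging shows that the minimum in (\ref{bound}) is attained at an invariant $M$. Invariant directions form a space of dimension eight.

Moreover, $\theta$ is recovered smoothly from $R(\theta)$. The three distinct correlations among the $X_{a,l}$ give $C$. The four correlations of $X_1,X_2$ with the groups give $\beta_a/\sqrt{1+\beta_a^\top C\beta_a}$, and hence $\beta_a$. Then (\ref{rho}) gives $\tau$. So the differential of $R(\theta)$ maps $\mathbb R^8$ onto the invariant directions, and
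$$v(R(\theta))=\nabla\rho_{12}^\top\,J_K^{-1}\,\nabla\rho_{12},$$
where $J_K$ is the information matrix of the signs for $\theta$.

\medskip
{\it Second, we let $K\to\infty$.} Let $S$ be the score of the observation $(F,s_1,s_2)$, and let $J=E\,SS^\top$. Given this observation, the law of the remaining signs does not depend on $\theta$. So the score of the $N$ signs is the conditional expectation of $S$ given these signs. Since
$$\frac1K\sum_{l\le K}\sgn X_{a,l}\to2\Phi(F_a)-1\quad\mbox{almost surely},$$
the infinite sequence of signs determines $F$. Martingale convergence in $L^2$ gives $J_K\to J$.

\medskip
{\it Third, we choose $\theta$.} For large $L$ take
$$\beta_1=(L,0),\quad\beta_2=(0,L),\quad\tau=0,\quad C_{11}=C_{22}=1,\quad C_{12}=r=\rho_0(1+L^{-2}).$$
Then $\rho_{12}=\rho_0$. Put $\eta_a=s_a\Phi'(LF_a)/\Phi(s_aLF_a)$. The score for $C$ is a function of $F$, the score for $\beta_a$ is $\eta_aF$, and the score for $\tau$ is $\eta_1\eta_2$. Given $F$, the $\eta_a$ are independent, with mean zero and variance $\omega(LF_a)$, where $\omega=(\Phi')^2/(\Phi(1-\Phi))$. Hence $J$ is block diagonal and positive definite, and $\nabla\rho_{12}^\top J^{-1}\nabla\rho_{12}$ is a sum over the four blocks. The lower bounds on information below come from restricting to $|LF_a|\le1$, where $\omega$ is bounded away from zero.

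For $\tau$, the information $E[\omega(LF_1)\omega(LF_2)]$ is at least of order $L^{-2}$, and $\partial\rho_{12}/\partial\tau=(1+L^2)^{-1}$. The contribution is $O(L^{-2})$.

For $\beta_1$, use the coordinates $x,y$ defined by $\beta_1^\top F=(L+x)F_1+yF'$, where $F'=(F_2-rF_1)/\sqrt{1-r^2}$ is independent of $F_1$. Their scores are orthogonal. Their informations $E[\omega(LF_1)F_1^2]$ and $E\,\omega(LF_1)$ are at least of order $L^{-3}$ and $L^{-1}$. In these coordinates
$$\rho_{12}=\frac{L\bigl((L+x)r+y\sqrt{1-r^2}\bigr)}{\sqrt{(1+L^2)(1+(L+x)^2+y^2)}},$$
and the two derivatives at $x=y=0$ are $O(L^{-3})$ and $O(L^{-1})$. The contribution is $O(L^{-1})$. The same holds for $\beta_2$.

As a function of $C$, the expression (\ref{rho}) converges to $C_{12}/\sqrt{C_{11}C_{22}}$ as $L\to\infty$, locally uniformly together with its gradient. So the contribution of $C$ tends to the information bound for the correlation of a fully observed Gaussian pair, which is $v^P$. Taking first $L$ and then $K$ large, we make $v(R(\theta))$ arbitrarily close to $v^P$. \qed

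\medskip
The worst-case asymptotic cost of exact unbiasedness, as a ratio of sample sizes for one edge, is therefore
$$
\sup_{N,R}\frac{v^{Sg}}{v(R)}=\frac{\pi^2p_0(1-p_0)}{\sin^2\pi p_0}\ \ge\ \frac{\pi^2}{4}.
$$
It is about $2.5$ for $\rho_0=0$ and about $6.4$ for $\rho_0=0.9$. The Wald test uses signs only, so it has the same power under Student and all other elliptical distributions with the same $R$.

\section{Concluding remarks}\label{concl}

In Gaussian and elliptical markets, the restriction to pairwise tests in \cite{KKP} can be dropped, because unbiasedness alone prevents any gain from the signs of the other stocks. The power of a test is a polynomial in the sign moments, and no polynomial equation distinguishes even a one-factor market from an arbitrary symmetric one.

The other signs can nevertheless be valuable. In suitable large markets they restore nearly all the efficiency of the Pearson correlation, and they keep the robustness of a sign procedure. This gain is asymptotic, with the sample size growing for a fixed market. How large a sample it needs, and how much bias must be allowed at a given sample size, are not settled here.

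\end{document}
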